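# A Sum Instead of a Product: The Query Complexity of $\ell_1$-Regularized Zeroth-Order Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduced zeroth-order (ZO) proximal algorithms spend at least $nd$ function queries to minimize an average of $n$ functions in $d$ variables to high accuracy. Gu et al. (2024) proposed to turn this product into a sum by using only random directions, at the price of an error floor governed by the gradient norm $G$ at the optimum. We ask whether a sum is possible with no floor. For the $\ell_1$ penalty with weight $\lambda$, we show that it is:
$$\tilde O\big(s(n+\kappa)+(G^2+\sigma^2)/\lambda^2\big)$$
queries suffice. Here $\kappa$ is the condition number, $s$ is the number of nearly active coordinates, and $\sigma^2$ is the variance of the component gradients at the optimum. The gradients may be dense. Our algorithm starts from a coarse random estimate of the full gradient and measures individual coordinates accurately when a randomized rejection rule calls for them. Matching lower bounds determine the whole trade-off between accuracy and queries, up to logarithmic factors, when $d\ge\kappa s$ and $s$ is at least logarithmic. For very heterogeneous components, the complexity contains the product $n\kappa s$, so neither variance reduction nor acceleration helps. We also obtain additive upper bounds for convex problems and for the nuclear norm.

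## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbb R^d}\ F(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad r=\lambda\|\cdot\|_1+r_0. \tag{1}
$$
The $f_i$ are smooth and convex and are available only through their values. The convex function $r_0$ is known. The cost of an algorithm is its *function query complexity* (FQC), the number of values $f_i(x)$ that it requests.

Two gradient estimators are in common use. The coordinated estimator is accurate, but a full gradient costs $nd$ queries. The random estimator costs $O(1)$ queries, but its variance does not vanish at the minimizer $x^*$. The best known FQC for strongly convex composite finite sums is $\tilde O(d(n+\sqrt{n\kappa}))$ (Zhang and Tang, 2027). Gu et al. (2024) use only the random estimator. They state the additive bound $\tilde O(n+d\kappa)$ down to a *system error* of order $\|\nabla f(x^*)\|^2$, and they switch to the coordinated estimator to go further. All their experiments use an $\ell_1$ penalty.

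This suggests the following question: *can the FQC remain a sum when the system error is removed?* The answer depends on two quantities at the optimum,
$$
G\ge\|\nabla f(x^*)\|,\qquad \sigma^2\ge\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)-\nabla f(x^*)\|^2. \tag{2}
$$
For $r_0=0$, let $s$ bound the number of coordinates with $|\nabla_jf(x^*)|>\lambda/2$. Table 1 gives our bound. In it, $G$ causes no error and multiplies neither $n$ nor $\kappa$.

**Table 1.** Strongly convex problems. Logarithmic factors, and errors that vanish with the smoothing parameter, are omitted.

| Algorithm | Regularizer | System error | FQC |
|---|---|---|---|
| ZOR-ProxSVRG (Gu et al., 2024) | convex | $O(G^2)$ | $n+d\kappa$ (see Remark 5) |
| SZOHT (de Vazelhes et al., 2022) | $s$-sparse solution | present | $s\,\mathrm{poly}(\kappa)$ |
| ZPDVR (Di et al., 2024), ZIVR (Zhang and Tang, 2026) | convex | none | $d(n+\kappa)$ |
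| ZO-AIVR (Zhang and Tang, 2027) | convex | none | $d(n+\sqrt{n\kappa})$ |
| **Theorem 2** | $\lambda\Vert x\Vert_1$ | none | $s(n+\kappa)+(G^2+\sigma^2)/\lambda^2$ |

**Novelties.**

- We give an algorithm that applies the coordinated estimator to only $O(s)$ coordinates per epoch, long before the support can be identified. Its analysis rests on an exact identity for a randomized rejection rule (Lemma 1). The rule also works for the nuclear norm, where there is no finite list of supports.
- We prove lower bounds for all adaptive randomized algorithms with exact function values. They match our upper bound jointly in $n,\kappa,s,\lambda,G,\sigma$ and the accuracy (Corollary 1), and they show where the sum turns back into a product.

## 2 Related Work

**Zeroth-Order Optimization.** ZPDVR, ZIVR and ZO-AIVR remove the system error by learning all $d$ coordinates of the gradient. Logarithmic dependence on $d$ is known for sparse or compressible gradients (Wang et al., 2018; Cai et al., 2022). If only the solution is sparse, Liu and Yang (2021) obtain rates polynomial in $1/\epsilon$, and de Vazelhes et al. (2022) obtain linear convergence up to a system error. Dorn et al. (2026) prove exact-value lower bounds with known regularizers for a single function. Their bounds do not involve $n$, $G$ or $\sigma$.

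**Sparse Stochastic Optimization.** Our epochs combine Prox-SVRG (Xiao and Zhang, 2014), subsampled snapshots (Frostig et al., 2015), the mirror descent analysis of Lan (2012), and sign directions (Duchi et al., 2015). The restarts on shrinking $\ell_1$ balls follow Agarwal et al. (2012), and the truncation between stages follows Juditsky et al. (2023). Screening and working-set methods (El Ghaoui et al., 2012; Johnson and Guestrin, 2015) also concentrate effort on a few coordinates, but they select them from full gradients.

**Other Tools.** Paying a fixed price with probability proportional to a running cost is an idea from online algorithms (Meyerson, 2001). Lowering the objective by a confidence radius is the optimism principle of bandit theory. The information bound in Lemma 2 adapts the adaptive sensing argument of Arias-Castro et al. (2013).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_M$ for the restriction of $x$ to the coordinates in $M$, and $\Delta(x)=F(x)-F(x^*)$. We assume $d\ge3$. A starting point with $\Delta\le h_0$ is given, and $0<\epsilon\le h_0/2$.

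An algorithm *solves* (1) if it returns $x$ with $\Delta(x)\le\epsilon$ with probability at least $3/4$, within a fixed query budget. It may know the numerical parameters in (2) and below. The notation $\tilde O$ hides polylogarithmic factors in the parameters, including $h_0/\epsilon$.

### 3.1 Assumptions

**A1.** Each $f_i$ is convex and $L$-smooth.

**A2.** $f$ is $\gamma$-strongly convex. We put $\kappa=L/\gamma$.

**A3.** $r_0$ is closed, proper and convex. There are $\theta\in(0,\lambda]$, an integer $s\ge1$ and an unknown set $T$ with $|T|\le s$ such that
$$\Delta(x)\ge\theta\|x_{T^c}\|_1\quad\text{for all }x.$$

**Remark 1.** A3 implies that $x^*$ is supported on $T$. For $r_0=0$ it only defines $s$ and $\theta$. Indeed,
$$\Delta(x)\ge\langle\nabla f(x^*),x\rangle+\lambda\|x\|_1\ge\theta\|x_{T^c}\|_1\quad\text{for}\quad T=\{j:|\nabla_jf(x^*)|>\lambda-\theta\}.$$
For $\theta=\lambda/2$ we always have $|T|\le4G^2/\lambda^2$, and $|T|$ can be far smaller. The same $T$ works when $r_0$ is separable and minimized at $0$, as for the elastic net with a box constraint containing $0$.

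### 3.2 ZO Gradient Estimation

For $u$ uniform on $\{-1,1\}^d$, the random estimator and the $j$-th coordinated estimator are
$$
\hat\nabla_uf_i(x)=\frac{f_i(x+\mu u)-f_i(x)}\mu\,u,\qquad \hat\partial_jf_i(x)=\frac{f_i(x+\mu e_j)-f_i(x)}\mu .
$$
By A1, they differ from $\langle\nabla f_i(x),u\rangle u$ and $\nabla_jf_i(x)$ by at most $L\mu d/2$ in each entry.

## 4 Variance Reduction with Lazy Coordinate Estimation

### 4.1 ZO-LazySVRG

An epoch first estimates the snapshot gradient with random directions. An entrywise error of order $\theta$ is allowed, however small $\epsilon$ is. The epoch can later *buy* a coordinate, which means replacing its entry by a coordinated estimate. The penalty is reduced on the coordinates not yet bought, so that estimation errors cannot hide the support of $x^*$.

The input consists of a snapshot $\tilde x$, a bound $h$ on its error, a center $c$, a radius $B$, and $\delta\in(0,1/64]$. Set
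$$
\eta=\frac\delta L,\quad \beta=\frac\theta8,\quad \iota=\frac{\delta h}B,\quad \mu=\frac{\iota}{Ld},\quad N=\Big\lceil\frac{4LB^2\log d}{\delta^2h}\Big\rceil,\quad A=\frac{\delta Nh}{\theta s}.
$$
Under A2 let $b=\min\{n,\lceil(2\sigma^2+4Lh)/(\delta\gamma h)\rceil\}$, and otherwise let $b=n$. Let $V(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$, where
$$\omega(x)=\tfrac12e^2\log d\;\|x-c\|_{1+1/\log d}^2 .$$

**Algorithm 1 (ZO-LazySVRG).**

1. Use the random estimator, as in Lemma 5, to find $\hat g$ such that, with probability at least $1-\delta$,
$$\|\hat g-\nabla f(\tilde x)\|_\infty\le\beta+\iota. \tag{3}$$
2. Let $I=[n]$ if $b=n$. Otherwise let $I$ consist of $b$ independent uniform indices. Put $M=\emptyset$ and $x_0=c$.
3. For $t=0,\dots,N-1$, draw $i$ and $u$ uniformly and put $\hat\zeta_t=\hat\nabla_uf_i(x_t)-\hat\nabla_uf_i(\tilde x)$. Keeping $\hat\zeta_t$ fixed, repeat the following *trial* until a point is accepted.
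   - Compute
$$x'=\arg\min_{\|x-c\|_1\le B}\Big\{\langle\hat g+\hat\zeta_t,x\rangle+r(x)-\beta\|x_{M^c}\|_1+\tfrac1\eta V(x,x_t)\Big\}$$
and $Z=A+\|x'_{M^c}\|_1$.
   - Choose one action. With probability $A/Z$, **accept** $x_{t+1}=x'$. With probability $|x'_j|/Z$ for each $j\notin M$, **buy** $j$: set $\hat g_j=\frac1b\sum_{i\in I}\hat\partial_jf_i(\tilde x)$ and add $j$ to $M$.
4. Return $\bar x=\frac1N\sum_{t=1}^Nx_t$.

The subproblem is convex because $\beta\le\lambda$, and solving it needs no queries. An epoch solves $N+|M|$ subproblems.

**Theorem 1.** *Suppose A1 and A3 hold, $\Delta(\tilde x)\le h$ and $\|c-x^*\|_1\le B$. Conditionally on any outcome of Step 1 that satisfies (3),*
$$\mathbb E\,\Delta(\bar x)\le100\,\delta h\qquad\text{and}\qquad\mathbb E|M|\le101\,s .$$
*The number of queries is at most*
$$
2b|M|+O\Big(\Big[1+\frac{LB^2}{\delta^2h}+\frac{G^2+\sigma^2}{\theta^2+\iota^2}\Big]\log\frac d\delta\Big). \tag{4}
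$$

**Remark 2.** Theorem 1 plays the role of the objective decrease (ZOOD) property of Gu et al. (2024), but it has no additive error.

### 4.2 Applying a Stagewise Reduction

**Algorithm 2.** Put $K=\lceil\log_2(h_0/\epsilon)\rceil$ and $\delta=1/(2000K)$. For $k=0,\dots,K-1$, run Algorithm 1 with $h=2^{-k}h_0$, using the current point as the snapshot. Choose the ball as follows.

- In the strongly convex case, $c$ keeps the $s$ entries of $\tilde x$ of largest magnitude, and $B=4\sqrt{sh/\gamma}$.
- In the convex case, $c=0$ and $B$ is a given bound on $\|x^*\|_1$.

Abort if the total number of purchases would exceed $1010sK$, or if a subproblem is infeasible.

**Theorem 2.** *Suppose A1–A3 hold. Put $\theta_\epsilon^2=\theta^2+\gamma\epsilon/s$ and $W=\kappa s+G^2/\theta_\epsilon^2$. Algorithm 2 solves (1) with FQC*
$$
O\Big(nsK+\Big[\kappa sK^3+\frac{G^2+\sigma^2}{\theta^2}K\Big]\log(dK)\Big). \tag{5}
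$$
*Moreover, running it either on the $f_i$ or on $f$ as a single function gives FQC $\tilde O(\mathcal Q)$, where*
$$
\mathcal Q=s\min\Big\{n,\frac{\sigma^2}{\gamma\epsilon}\Big\}+\min\Big\{W+\frac{\sigma^2}{\theta_\epsilon^2},\ nW\Big\}. \tag{6}
$$

**Theorem 3.** *Suppose A1 and A3 hold and $\|x^*\|_1\le B$. Algorithm 2 solves (1) with FQC*
$$\tilde O\Big(ns+\frac{G^2+\sigma^2}{\theta^2}+\frac{LB^2}\epsilon\Big).$$

**Remark 3.** Consider logistic regression with features in $[-1,1]^d$, a ridge term in each $f_i$, and $r_0=0$. Then one may take $\sigma^2=d$ and $G^2=\lambda^2d$. With $\theta=\lambda/2$, the bound (5) is $\tilde O(s(n+\kappa)+d(1+\lambda^{-2}))$, which is additive in $n$ and $d$.

**Remark 4.** One could instead use random directions until the support is identified and then switch estimators. The standard screening test needs accuracy $\epsilon\approx\theta^2/L$. At that accuracy, the usual stochastic rate $s(G^2+\sigma^2)/(\gamma\epsilon)$ equals $\kappa s(G^2+\sigma^2)/\theta^2$. The bound (5) replaces this product by a sum as well.

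### 4.3 The Nuclear Norm

For matrices, the algorithm buys the action of the gradient on one vector at a time.

**Theorem 4.** *Let $x\in\mathbb R^{d_1\times d_2}$, $p=d_1+d_2\ge3$ and $r(x)=\lambda\|x\|_*$, with starting point $0$. Suppose A1 and A2 hold, and at most $s$ singular values of $\nabla f(x^*)$ exceed $\lambda-\theta$, where $0<\theta\le\lambda$. Then the problem can be solved with FQC*
$$\tilde O\Big(p\Big[s(n+\kappa)+\frac{G^2+\sigma^2}{\theta^2}\Big]\Big).$$

## 5 Lower Bounds

In this section $r=\lambda\|\cdot\|_1$, $\theta=\lambda/2$, and the starting point is $0$. Let $Q^*$ be the smallest budget with which some algorithm solves every instance satisfying (2), A1–A3 and $\Delta(0)\le h_0$. Queries may be adaptive, randomized and located anywhere in $\mathbb R^d$.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose*
$$C_0\log(nd)\le s\le G^2/\lambda^2\le d,\qquad h_0\ge C_0\,(\epsilon+s\lambda^2/\gamma).$$
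*Then $Q^*\ge c_0\mathcal Q'/\log d$, where $\mathcal Q'$ is (6) with $W$ replaced by $\min\{d,\kappa s\}+G^2/\theta_\epsilon^2$.*

The restriction $s\le G^2/\lambda^2\le d$ costs only constants, by Remark 1 and the bound $\|\nabla f(x^*)\|_\infty\le\lambda$.

**Corollary 1.** *Under the conditions of Theorem 5, if $d\ge\kappa s$, then $Q^*=\tilde\Theta(\mathcal Q)$. If moreover $\gamma\epsilon\le\min\{\sigma^2/n,\ s\lambda^2\}$, then*
$$
Q^*=\tilde\Theta\Big(\min\Big\{s(n+\kappa)+\frac{G^2+\sigma^2}{\lambda^2},\ \ n\Big(\kappa s+\frac{G^2}{\lambda^2}\Big)\Big\}\Big).
$$

For large $\sigma$, the optimal cost is therefore linear in $n\kappa$. By comparison, $\tilde O(n+\sqrt{n\kappa})$ component gradients suffice for every $\sigma$.

**Remark 5.** Some structure is necessary for an additive bound. Take $s=d$, $\kappa=1$, $G=\lambda\sqrt d$, $\sigma$ large and $\lambda$ arbitrarily small. By Theorem 5, decreasing the error by a constant factor takes $\Omega(nd/\log d)$ queries, although $G$ is negligible. Hence Theorem 3 of Gu et al. (2024) cannot hold as stated. Its proof treats the snapshot estimate as conditionally unbiased at every inner step, although that estimate is drawn once per epoch. We use none of the results of that paper.

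## 6 Conclusion

For $\ell_1$-regularized finite sums, the random estimator together with a few accurately measured coordinates gives an additive FQC with no system error. Corollary 1 shows that the resulting trade-off is optimal up to logarithmic factors. We have not determined the optimal FQC for $d<\kappa s$, for $s$ below $\log(nd)$, or in the settings of Theorems 3 and 4. Non-convex components are also left open.

## Appendix A: Proof of Theorem 1

Condition on Step 1. Let $M_t$ be the set $M$ at the moment when $x_t$ is accepted, so that $M_N$ is the final set.

**Lemma 1.** *For every coordinate $j$,*
$$\mathbb E\sum_{t=1}^N|x_{t,j}|\,\mathbf 1\{j\notin M_t\}=A\,\Pr(j\in M_N).$$

*Proof.* Condition on the history up to the choice of action in one trial. The variables
$$|x'_j|\,\mathbf 1\{j\notin M\}\,\mathbf 1\{\text{accept}\}\qquad\text{and}\qquad A\,\mathbf 1\{\text{buy }j\}$$
both have mean $A|x'_j|\mathbf 1\{j\notin M\}/Z$. Sum over the trials, of which there are at most $N+d$, and use that $j$ is bought at most once. ∎

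**Decomposing the estimate.** Let $\zeta_t=\langle\nabla f_i(x_t)-\nabla f_i(\tilde x),u\rangle u$. Let $\xi_t=\zeta_t-\nabla f(x_t)+\nabla f(\tilde x)$, which has conditional mean zero. Put $w=\frac1b\sum_{i\in I}\nabla f_i(\tilde x)-\nabla f(\tilde x)$.

Each finite difference errs by at most $\iota/2$. By (3), in every trial
$$
\hat g+\hat\zeta_t=\nabla f(x_t)+\xi_t+a_{M^c}+w_M+a',\qquad\|a\|_\infty\le\beta,\quad\|a'\|_\infty\le2\iota. \tag{7}
$$
With $D_f$ as in Lemma 3 and $\mathbb E_t$ the expectation over $(i,u)$, that lemma gives
$$
\mathbb E_t\|\xi_t\|_\infty^2\le4\,\mathbb E_t\|\zeta_t\|_\infty^2=\frac4n\sum_i\|\nabla f_i(x_t)-\nabla f_i(\tilde x)\|^2\le16L\,(D_f(x_t)+h). \tag{8}
$$
If $b=n$, then $w=0$, and the terms $\|w\|^2/\gamma$ below are read as zero. Otherwise Lemma 3 gives $\mathbb E\|w\|^2\le(2\sigma^2+4Lh)/b\le\delta\gamma h$.

**One step.** Write $x^+=x_{t+1}$, $M=M_{t+1}$ and $r_M(x)=r(x)-\beta\|x_{M^c}\|_1$. By Lemma 4,
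$$
\langle\hat g+\hat\zeta_t,x^+-x^*\rangle+r_M(x^+)-r_M(x^*)\le\frac{V(x^*,x_t)-V(x^*,x^+)}\eta-\frac{\|x^+-x_t\|_1^2}{2\eta}.
$$
This holds for every outcome, so the dependence of $M$ on $\hat\zeta_t$ causes no difficulty. Convexity and smoothness give
$$f(x^+)-f(x^*)\le\langle\nabla f(x_t),x^+-x^*\rangle+\tfrac L2\|x^+-x_t\|_1^2 .$$
Add these two inequalities and insert (7). We bound the resulting terms as follows.

- Since $\frac1{2\eta}-\frac L2\ge\frac1{4\eta}$, the noise contributes at most
$$-\langle\xi_t,x^+-x^*\rangle-\tfrac1{4\eta}\|x^+-x_t\|_1^2\le\eta\|\xi_t\|_\infty^2-\langle\xi_t,x_t-x^*\rangle .$$
- The reduced penalty absorbs the error at the optimum: $\langle a_{M^c},x^*\rangle-\beta\|x^*_{M^c}\|_1\le0$.
- At the new point, A3 gives
$$\beta\|x^+_{M^c}\|_1-\langle a_{M^c},x^+\rangle\le\tfrac\theta4\|x^+_{M^c}\|_1\le\tfrac\theta4\|x^+_{T\setminus M}\|_1+\tfrac14\Delta(x^+).$$
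- If $w\neq0$, strong convexity gives $|\langle w_M,x^+-x^*\rangle|\le\frac14\Delta(x^+)+2\|w\|^2/\gamma$.
- Finally, $|\langle a',x^+-x^*\rangle|\le4\iota B=4\delta h$.

Therefore
$$
\begin{aligned}
\tfrac12\Delta(x^+)\le{}&\frac{V(x^*,x_t)-V(x^*,x^+)}\eta+\eta\|\xi_t\|_\infty^2-\langle\xi_t,x_t-x^*\rangle\\
&+\tfrac\theta4\|x^+_{T\setminus M}\|_1+\frac{2\|w\|^2}\gamma+4\delta h .
\end{aligned} \tag{9}
$$

**Summation.** Let $S=\sum_{t=1}^N\mathbb E\Delta(x_t)$, which is finite by (9). Lemma 1 gives $\mathbb E\sum_t\|(x_t)_{T\setminus M_t}\|_1\le sA$. We also have $D_f(x_0)\le LB^2/2$ and $V(x^*,x_0)\le4B^2\log d$. Summing (9) and using (8) yields
$$
\tfrac12S\le\frac{4LB^2\log d}\delta+16\delta\Big(\frac{LB^2}2+S+Nh\Big)+\frac{\theta sA}4+6\delta Nh\le\tfrac14S+25\,\delta Nh .
$$
Thus $S\le100\delta Nh$, and convexity gives the bound on $\mathbb E\Delta(\bar x)$.

For the coordinates outside $T$, we read Lemma 1 in the other direction and apply A3:
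$$
\mathbb E|M_N|\le s+\frac1A\,\mathbb E\sum_t\|(x_t)_{T^c}\|_1\le s+\frac S{\theta A}\le101s .
$$
Each purchase costs $2b$ queries, and each $\hat\zeta_t$ costs four. Together with Lemma 5 and the identity $Lh/\iota^2=LB^2/(\delta^2h)$, this gives (4). ∎

## Appendix B: Proofs of Theorems 2 and 3

Suppose an epoch begins with $\Delta(\tilde x)\le h$. In the strongly convex case, $c$ is a best $s$-sparse approximation of $\tilde x$, and $x^*$ is $s$-sparse. Hence
$$\|c-x^*\|_1\le\sqrt{2s}\,\|c-x^*\|\le2\sqrt{2s}\,\|\tilde x-x^*\|\le4\sqrt{sh/\gamma}=B .$$
In the convex case $\|c-x^*\|_1\le B$ by assumption. Theorem 1 therefore applies in both cases.

First ignore the cap on purchases. Say that an epoch fails if (3) fails or $\Delta(\bar x)>h/2$. Given no earlier failure, this has probability at most $\delta+200\delta$ by Markov's inequality. The probability of any failure is thus below $0.11$.

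Count the purchases made in those epochs that satisfy (3) and follow no earlier failure. Their expected number is at most $101sK$, so they exceed the cap with probability at most $0.1$. The algorithm therefore succeeds with probability above $3/4$.

Every epoch has $h>\epsilon$. In the strongly convex case,
$$\frac{LB^2}h=16\kappa s,\qquad\iota^2\ge\frac{\delta^2\gamma\epsilon}{16s},\qquad b=O\Big(\min\Big\{n,\ K\kappa+\frac{K\sigma^2}{\gamma\epsilon}\Big\}\Big).$$
Summing (4) gives (5). It also gives the bound
$$\tilde O\big(s\min\{n,\sigma^2/(\gamma\epsilon)\}+W+\sigma^2/\theta_\epsilon^2\big).$$
If we treat $f$ as a single function, then $\sigma=0$ and each value costs $n$ queries, which gives $\tilde O(nW)$. The smaller of these two bounds is $\tilde O(\mathcal Q)$.

Summing (4) with $b=n$ and a fixed $B$ proves Theorem 3. ∎

## Appendix C: Proof of Theorem 4

**Lifting.** For a symmetric $p\times p$ matrix $Y$, let $x(Y)$ be its upper right $d_1\times d_2$ block. We minimize
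$$\bar F(Y)=f(x(Y))+\tfrac\lambda2\operatorname{tr}Y\quad\text{over }Y\succeq0 .$$
Let $H(x)=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}$, and let $Y(x)$ be twice the positive part of $H(x)$. Then $\bar F(Y)\ge F(x(Y))$, with equality at $Y=Y(x)$. The map $x\mapsto Y(x)$ preserves rank and is $2\sqrt2$-Lipschitz in the Frobenius norm. The lifted components satisfy A1 and (2).

Write $\bar\Delta=\bar F-F(x^*)$ and $\theta'=\theta/2$. The matrix $\lambda I+H(\nabla f(x^*))$ is positive semidefinite and has at most $s$ eigenvalues below $\theta$. Let the columns of $U$ be orthonormal eigenvectors for these eigenvalues. By convexity,
$$
\bar\Delta(Y)\ge\tfrac12\langle\lambda I+H(\nabla f(x^*)),Y\rangle\ge\theta'\operatorname{tr}\big((I-UU^\top)Y\big). \tag{10}
$$
The optimality condition also gives $\operatorname{rank}x^*\le s$.

Given a snapshot $\tilde Y$ with $\bar\Delta(\tilde Y)\le h$, let $c$ be the lift of a best rank-$s$ approximation of $x(\tilde Y)$. As in Appendix B, $\|c-Y(x^*)\|_*\le B:=8\sqrt{2sh/\gamma}$.

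**The epoch.** Make the following changes to Algorithm 1.

1. Replace vector norms by the corresponding Schatten norms and $\log d$ by $\log p$. Lemma 4 remains valid.
2. Draw $u$ as a standard Gaussian symmetric matrix. By Cauchy–Schwarz, $\mathbb E\|\langle a,u\rangle u\|_{\rm op}^2\le C_1p\|a\|_F^2$ for an absolute $C_1\ge1$. Replace $L$ by $C_1pL$ in $\eta$, $N$ and (8).
3. Put $b=n$, $\beta=\theta'/16$, and
$$\alpha=\frac{\delta h}{\theta'(\operatorname{tr}c+B)},\qquad s'=s\log(e+1/\alpha),\qquad A=\frac{\delta Nh}{\theta's'}.$$
4. Let $M$ be a subspace and $\Pi$ the projection onto $M^\perp$. Replace $\|x_{M^c}\|_1$ by $\operatorname{tr}(\Pi Y)$. Given a trial point $Y'$, buy a unit eigenvector $v$ of $\Pi Y'\Pi$ with probability equal to its eigenvalue divided by $Z$.
5. Let $g$ be the lifted snapshot gradient. Buying $v$ means measuring $gv$, with $O(np)$ queries, and adding $v$ to $M$. The estimate in use is $g-\Pi g\Pi+\Pi\hat g\Pi$, where $\hat g$ is the result of Step 1.

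Choose $\mu$ after each direction is drawn, small enough that the total finite-difference error of each estimate is at most $\iota/2$ in operator norm.

Consider Step 1. By uniform smoothness of the Schatten norms (Ball et al., 1994), a mean of $m$ exact directional estimates has mean squared operator-norm error $O(p\log p\,(G^2+\sigma^2+Lh)/m)$. Take $O(\log(1/\delta))$ such means, and select the one with the smallest median distance to the others (Nemirovski and Yudin, 1983). This gives (3) at $\tilde O(p)$ times the cost in Lemma 5.

**Replacing Lemma 1.** Let $R=\Pi U(\alpha I+U^\top\Pi U)^{-1}U^\top\Pi$. Then $0\preceq\Pi-R\preceq I$ and $U^\top(\Pi-R)U\preceq\alpha I$. Splitting a vector along the range of $U$ and its complement gives
$$\Pi-R\preceq2\alpha I+2(I-UU^\top).$$
By (10), every feasible $Y$ therefore satisfies
$$
\operatorname{tr}(\Pi Y)\le\operatorname{tr}(RY)+2\big(\bar\Delta(Y)+\delta h\big)/\theta'. \tag{11}
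$$
Buying $v$ changes $\log\det(\alpha I+U^\top\Pi U)$ by $\log(1-v^\top Rv)\le-v^\top Rv$. The expected decrease in one trial is thus at least $\operatorname{tr}(RY')/Z$, while the total decrease is at most $s'$. Summing over trials as in Lemma 1 gives
$$
\mathbb E\sum_t\operatorname{tr}(R_tY_t)\le As',\qquad\mathbb E\sum_t\operatorname{tr}(\Pi_tY_t)=A\,\mathbb E\dim M_N. \tag{12}
$$

For $Y\succeq0$ we have $|\langle\Pi a\Pi,Y\rangle|\le\|a\|_{\rm op}\operatorname{tr}(\Pi Y)$. The derivation of (9) therefore applies, with (11) used in its third item. The term $\frac\theta4\|x^+_{T\setminus M}\|_1$ becomes $\frac{\theta'}8\operatorname{tr}(RY^+)+\delta h/4$. Summation again gives $S\le100\delta Nh$, and then (11) and (12) give $\mathbb E\dim M_N\le203s'$.

Before any failure, $\operatorname{tr}c\le2\|x^*\|_*+B=O(\sqrt{sh_0/\gamma})$, so $s'\le\bar s$ for a known $\bar s=\tilde O(s)$. The argument of Appendix B, with a cap of $2030\bar sK$ purchases, completes the proof. ∎

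## Appendix D: Proof of Theorem 5

We use three families of instances, all built on one hidden pattern.

Let $q\ge1$ be an integer with $m=sq\le d$. Split the first $m$ coordinates into $s$ blocks of size $q$. The *pattern* $y\in\{0,1\}^d$ is supported on these coordinates. Independently in each block, it is zero with probability $1/2$, and otherwise it is a uniformly random basis vector. Fix $\nu=1/1600$, and call $x$ *close* if $\|x-y\|^2\le10\nu s$.

Given $\rho\in(0,1]$, put
$$E=m\rho^2,\qquad n'=\min\{n,\,1+\lfloor\sigma^2/E\rfloor\},\qquad\tau^2=\frac{n'\rho^2}{400\log d}.$$
Split $[n]$ into $n'$ groups, each of size at most $2n/n'$. The vectors $z_1,\dots,z_n$ are equal within each group and independent across groups. Each has law $N(0,\tau^2I_m)$ on the first $m$ coordinates and vanishes elsewhere. Let $\bar z=\frac1n\sum_iz_i$.

The event
$$\mathcal G=\Big\{\|\bar z\|_\infty\le\rho,\ \ \frac1n\sum_i\|z_i-\bar z\|^2\le\sigma^2\Big\}$$
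has probability at least $0.99$. For the first condition, each entry of $\bar z$ is Gaussian with variance at most $2\tau^2/n'$. The second condition is trivial if $n'=1$. Otherwise it follows from Markov's inequality, since $m\tau^2\le2\sigma^2/(400\log d)$.

**Lemma 2.** *Let $a\in\{1,2\}$ and $s\ge C_0\log(nd)$. A procedure makes $Q$ adaptive queries $(i,x)\mapsto\langle ay+z_i,x\rangle$ and lists at most $Q+1$ points. If the list contains a close point with probability at least $0.74$, then*
$$Q=\Omega\big(\min\{nE,\,E+\sigma^2\}/\log d\big).$$

*Proof.* Since $E\le d$, we may assume $Q<nd$.

*Selecting a point.* Reveal an additional observation $y+10g$, where $g$ is an independent standard Gaussian vector. Let $\hat x$ be the listed point nearest to it. With probability at least $0.99$, all listed $x$ satisfy $|\langle g,x-y\rangle|\le t\|x-y\|$, where $t=\sqrt{2\log(200nd)}$.

Suppose this holds and $x'$ is a close listed point. Then
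$$\|\hat x-y\|^2-\|x'-y\|^2\le20\langle g,\hat x-x'\rangle\le20t\,(\|\hat x-y\|+\|x'-y\|).$$
For large $C_0$, this gives $\|\hat x-y\|\le\sqrt{s/160}+20t\le\sqrt{s/40}$. Rounding $\hat x$ to $\{0,1\}^d$ then makes at most $s/10$ errors. So the expected fraction of correctly recovered blocks is at least $0.73\cdot0.9>0.65$.

*Bounding the information.* Restrict the queries to the first $m$ coordinates and apply Gram–Schmidt within each group. The $k$-th direction $u_k$ is then zero or a unit vector orthogonal to the earlier directions of its group. Given $y$ and the past, the answer has law $N(a\langle y,u_k\rangle,\tau^2\|u_k\|^2)$.

For $j\le m$, let $P_j^0$ and $P_j^1$ be the joint laws of the other blocks, the procedure's randomness and all observations, given that the block of $j$ is zero or is $e_j$, respectively. A block is zero with probability $1/2$. The chain rule therefore gives
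$$
\mathrm{KL}(P_j^0\|P_j^1)=\frac1{200}+\frac{a^2}{2\tau^2}\,\mathbb E_{P_j^0}\sum_ku_{k,j}^2\le\frac1{200}+\frac{a^2}{\tau^2}\,\mathbb E\sum_ku_{k,j}^2 .
$$
A given block is recovered with probability at most $\frac12+\frac1{2q}\sum_j\mathrm{TV}(P_j^0,P_j^1)$, where $j$ runs over that block. The average total variation distance over $j\le m$ is therefore at least $0.3$. By Pinsker's and Jensen's inequalities,
$$0.18\le\frac1{200}+\frac{a^2Q}{m\tau^2}.$$
Finally, $m\tau^2=n'E/(400\log d)$ and $n'E\ge\frac12\min\{nE,E+\sigma^2\}$. ∎

The theorem is invariant under rescaling $x$ and $F$. We take $\gamma=1$ and choose the unit of length separately for each family.

On $\mathcal G$, each family below satisfies
$$\epsilon\le\nu s,\qquad\|x^*-y\|\le\tfrac32\sqrt{\nu s},\qquad\Delta(0)\le s\le h_0,$$
where the last inequality uses $C_0\ge1/\nu$. Every $\epsilon$-solution is then close, because $(\sqrt2+\frac32)^2<10$. In each family $\nabla f_i-\nabla f=\bar z-z_i$, so the bound on $\sigma$ holds on $\mathcal G$. We verify A3 through Remark 1.

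**Family 1: estimating the active coordinates.** Choose units with $\epsilon=\nu s$. Take $q=1$, $\rho=\nu$ and
$$f_i(x)=\tfrac12\|x\|^2-\langle\lambda\mathbf 1_{[s]}+y+z_i,\,x\rangle .$$
The minimizer is the soft threshold of $\lambda\mathbf 1_{[s]}+y+\bar z$ at level $\lambda$. Hence $\|x^*-y\|\le\|\bar z\|\le\nu\sqrt s$ and $\Delta(0)=\|x^*\|^2/2\le s$. The gradient at $x^*$ is supported on $s$ coordinates, so A3 holds and $\|\nabla f(x^*)\|\le\lambda\sqrt s\le G$.

A function value is a known quantity minus one query of Lemma 2. In the original units, that lemma gives
$$Q^*\log d=\Omega\big(s\min\{n,\ \sigma^2/(\gamma\epsilon)\}\big). \tag{13}$$

**Family 2: a dense gradient at the optimum.** Choose units with $\lambda^2+\epsilon/s=\nu$, so that $\theta_\epsilon$ is of constant order. Take $q=\lfloor G^2/(\lambda^2s)\rfloor$, $\rho=\lambda/2$ and
$$f_i(x)=\tfrac12\|x\|^2-\langle y+z_i,x\rangle .$$
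Outside the support of $y$, the minimizer vanishes and $|\nabla_jf(x^*)|\le\lambda/2$. On the support, $|x_j^*-1|\le3\lambda/2$. Also $\|\nabla f(x^*)\|^2\le m\lambda^2\le G^2$ and $\Delta(0)=\|x^*\|^2/2\le s$. Since $E\ge G^2/8$, Lemma 2 gives
$$Q^*\log d=\Omega\big(\min\{nG^2,\ G^2+\sigma^2\}/\theta_\epsilon^2\big). \tag{14}$$

**Family 3: a dense gradient that disappears at the optimum.** Let $\kappa\ge23$, and keep the units of Family 2. Take $q=\lfloor\min\{\kappa/23,\,d/s\}\rfloor$ and $\rho=\nu$. Define
$$
\varphi(x)=\max_{\|v\|_\infty\le\nu}\Big\{\langle v,x\rangle-\frac{\|v\|^2}{2q}\Big\},\qquad P(x)=\tfrac12\|x-y\|^2+\varphi(x)-\langle\bar z,x\rangle .
$$
The function $P$ is convex and $(q+1)$-smooth. On $\mathcal G$, the choice $v=\bar z$ gives the left inequality in
$$
\tfrac12\|x-y\|^2-\nu s\le P(x)\le\tfrac12\|x-y\|^2+2\nu\|x\|_1, \tag{15}
$$
and the right one follows from $\varphi(x)\le\nu\|x\|_1$.

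Let $\chi$ be the $C^1$ function with $\chi(t)=t$ for $t\ge4\nu s$, whose derivative vanishes for $t\le3\nu s$ and is affine in between. Put
$$f(x)=\tfrac12\|x-y\|^2+\chi(P(x))-\|y\|^2,\qquad f_i(x)=f(x)-\langle z_i-\bar z,x\rangle .$$

*Regularity.* These functions are $1$-strongly convex, because $\chi$ is convex and nondecreasing. Wherever $P\le4\nu s$, (15) gives
$$\|\nabla P\|^2\le2(q+1)(P-\min P)\le10(q+1)\nu s .$$
Since $\chi''\le1/(\nu s)$, the gradient $\nabla f$ is Lipschitz with constant at most $1+11(q+1)\le23q\le\kappa$.

*The minimizer.* At $x^*=(1-\lambda)y$, (15) gives $P(x^*)<3\nu s$. Hence $\nabla f(x^*)=-\lambda y$. This shows that $x^*$ is the minimizer and verifies A3 and the bound on $G$. Moreover, $\|x^*-y\|\le\sqrt{\nu s}$ and $\Delta(0)\le\frac12\|y\|^2+P(0)\le s$.

*Simulation.* If $x$ is not close, (15) gives $P(x)>4\nu s$, and so
$$f_i(x)=\|x\|^2+\varphi(x)-\langle2y+z_i,x\rangle. \tag{16}$$
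Run the algorithm with every query answered by (16), and list its queries and its output. On $\mathcal G$, this run agrees with the true run until the first close point appears. The list therefore contains a close point with probability at least $0.99\cdot\frac34>0.74$. Writing $d'=\min\{d,\kappa s\}$, Lemma 2 gives
$$Q^*\log d=\Omega\big(\min\{nd',\ d'+\sigma^2/\theta_\epsilon^2\}\big). \tag{17}$$
For $\kappa<23$, (17) follows from Family 1, where Lemma 2 in fact gives $\Omega(\min\{ns,\ s+s\sigma^2/(\gamma\epsilon)\})$, and $\theta_\epsilon^2\ge\gamma\epsilon/s$.

The function $t\mapsto\min\{nt,\ t+\sigma^2/\theta_\epsilon^2\}$ is concave and vanishes at $0$, so it is subadditive. Adding (13), (14) and (17) proves the theorem. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 3** (Xiao and Zhang, 2014). *Under A1, let $D_f(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle$. Then*
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2LD_f(x),\qquad D_f(x)\le\min\Big\{\Delta(x),\ \frac L2\|x-x^*\|^2\Big\}.$$

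**Lemma 4.** *We have $V(x,y)\ge\frac12\|x-y\|_1^2$ and $V(x,c)\le4\|x-c\|_1^2\log d$. If $\psi$ is closed and convex and $x^+$ minimizes $\psi+V(\cdot,y)$, then for all $x$*
$$\psi(x^+)-\psi(x)\le V(x,y)-V(x,x^+)-V(x^+,y).$$

*Proof.* For $1<a\le2$, the function $\frac12\|\cdot\|_a^2$ is $(a-1)$-strongly convex in $\|\cdot\|_a$, both for vectors and for Schatten norms (Ball et al., 1994). For $a=1+1/\log d$ we have $\|x\|_a\le\|x\|_1\le e\|x\|_a$. This proves the first two claims. The last claim is the subgradient inequality for $\nabla\omega(y)-\nabla\omega(x^+)\in\partial\psi(x^+)$. ∎

**Lemma 5.** *If $\Delta(\tilde x)\le h$, then (3) can be achieved with probability at least $1-\delta$ using*
$$O\Big(\Big[1+\frac{G^2+\sigma^2+Lh}{(\beta+\iota)^2}\Big]\log\frac d\delta\Big)$$
*queries.*

*Proof.* For uniform $i$ and $u$, the vector $\langle\nabla f_i(\tilde x),u\rangle u$ has mean $\nabla f(\tilde x)$. By Lemma 3, each of its entries has second moment at most $v=2(G^2+\sigma^2)+4Lh$.

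By Chebyshev's inequality, a mean of $\lceil16v/(\beta+\iota)^2\rceil$ copies errs by more than $(\beta+\iota)/2$ in a given entry with probability at most $1/4$. Take the entrywise median of $\lceil8\log(d/\delta)\rceil$ independent means. By Hoeffding's inequality and a union bound, all entries are accurate to $(\beta+\iota)/2$ with probability at least $1-\delta$. Using finite differences changes each median by at most $\iota/2$. ∎
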